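\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}

\title{The exact worst case for the far right tail of supercritical Galton-Watson processes with bounded offspring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $Z_n$ be a Galton-Watson process whose offspring distribution is supported in $\{0,\ldots,d\}$ and has mean $m\in(1,d)$, and let $W_n=Z_n/m^n$, with limit $W_\infty$. Write $W_n^*$ for the same martingale when the offspring distribution is supported in $\{0,d\}$. We prove that there is a universal constant $K$ such that
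\[
\p(W_n\ge x)\le \p(W_n^*\ge x),\qquad \forall x\ge K\frac{md}{m-1},
\]
for $n=\infty$, and for finite $n$ when $xm^n$ is a multiple of $d$. In this range, it is the best possible bound that is uniform in the offspring distribution. For the same $x$, the tail of $\sup_nW_n$ is at most $3\p(W^*_\infty\ge x)$. We also show that the bound $c_1\exp\{-c_2\frac{m-1}{m}\frac xd\}$ of Fernley and Jacob holds for all $x\ge0$ with $c_1=c_2=2$, and that $c_2=2$ is optimal.
\end{abstract}

\section{Introduction}

Fix an integer $d\ge2$ and a real number $m\in(1,d)$. Let $(Z_n)_{n\ge0}$ be the Galton-Watson process given by $Z_0=1$ and
\[
Z_{n+1}=\sum_{i=1}^{Z_n}\xi_{n,i},
\]
where the $\xi_{n,i}$ are i.i.d.\ with values in $\{0,\ldots,d\}$ and mean $m$. (For $m=d$ the process would be deterministic.) We are interested in the right tail of the martingale $W_n=Z_n/m^n$ and of its almost sure limit $W_\infty$; see \cite{AN} for background.

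For a \emph{fixed} offspring distribution that charges $d$, this tail is well understood as $x\to\infty$. Harris \cite{Harris} found the growth of the moment generating function of $W_\infty$, Biggins and Bingham \cite{BB} turned it into logarithmic tail estimates, and Fleischmann and Wachtel \cite[Remark 3]{FW} gave precise asymptotics. In particular $-\log\p(W_\infty>x)$ has order $x^{\gamma/(\gamma-1)}$, where $\gamma=\log d/\log m$. These results give no uniformity in the distribution. Fernley and Jacob \cite{FJ} asked for a bound that depends on $m$ and $d$ only and comes as close as possible to the true tail. They proved
\begin{equation}\label{eq:FJ}
\p(W_n\ge x)\le c_1\exp\left\{-c_2\frac{m-1}{m}\frac xd\right\},\qquad 0\le n\le\infty,\quad x\ge0,
\end{equation}
with stated constants $c_1=2$ and $c_2=(\log3-1)/40$. This bound carries information once $x$ exceeds a constant multiple of $md/(m-1)$.
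\bigskip

Here we determine the best bound \emph{exactly}, for $x$ beyond a constant multiple of the same quantity. Let $Z_n^*$ and $W_n^*$ correspond to the offspring distribution
\[
\p(Z_1^*=d)=\frac md,\qquad \p(Z_1^*=0)=1-\frac md .
\]
This is the natural candidate for the worst case. It is the largest distribution of the class in the convex order, and that order is inherited by later generations, see Ross and Schechner \cite{RS}. However, the convex order does not compare tail probabilities, and the usual way of deducing such a comparison has a cost. For sums of bounded independent variables, Bentkus \cite{Bentkus} obtains a comparison with binomial tails in this way, with an extra factor $e$, and he notes that for martingales the factor must be at least $2$. For Galton-Watson processes it turns out that no factor is needed.

\begin{theorem}\label{thm:main}
There is a universal constant $K$ with the following property. Let $d\ge2$ and $1<m<d$, take any offspring distribution on $\{0,\ldots,d\}$ with mean $m$, and let $x\ge K\frac{md}{m-1}$. Then
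\begin{equation}\label{eq:main}
\p(W_n\ge x)\le\p(W_n^*\ge x)
\end{equation}
holds for $n=\infty$, and for every finite $n$ such that $xm^n$ is a multiple of $d$. Moreover,
\begin{equation}\label{eq:max}
\p\Big(\sup_nW_n\ge x\Big)\le3\p(W_\infty^*\ge x).
\end{equation}
\end{theorem}

Since $Z^*$ belongs to the class, the right-hand side of \eqref{eq:main} is the maximum of the left-hand side over the class. For the same reason, \eqref{eq:max} gives a bound uniform in $n$ which is within a factor $3$ of the best one. We know of no earlier result that identifies this maximum. We complement Theorem~\ref{thm:main} by an elementary bound, valid for all $x$, which settles the constant $c_2$ in \eqref{eq:FJ}.

\begin{theorem}\label{thm:explicit}
For any offspring distribution on $\{0,\ldots,d\}$ with mean $m\in(1,d)$, any $x\ge0$ and any integer $k\ge0$,
\begin{equation}\label{eq:explicit}
\p\Big(\sup_nW_n\ge x\Big)\le\Big(1+\frac2d\Big)^{d^k}\exp\left\{-2m^k\,\frac{m-1}{m}\frac xd\right\}.
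\end{equation}
In particular \eqref{eq:FJ} holds with $c_1=c_2=2$. It does not hold with universal constants $c_1<\infty$ and $c_2>2$.
\end{theorem}

\begin{remark}
For $n\ge1$ the variable $Z_n^*$ is a multiple of $d$. So \eqref{eq:main} covers every atom of $W_n^*$ above the threshold, and other values of $x$ can be rounded down.
\end{remark}

\begin{remark}\label{rem:threshold}
We have not computed $K$. Some threshold is necessary: if $d\ge37m$, there is an offspring distribution for which \eqref{eq:main} with $n=\infty$ fails for all $0<x\le\frac{d}{150(m-1)}$, as we check in Section~\ref{sec:explicit}. Our threshold therefore has the right order when $m$ is bounded and $d$ is large. We do not know whether its factor $m$ can be removed.
\end{remark}

\begin{remark}
Suppose $y=\frac{m-1}{2m}x\ge1$, and take in \eqref{eq:explicit} the largest $k$ with $(d/m)^k\le y$. The right-hand side is then at most $\exp\{-2m^ky/d\}\le\exp\{-\frac2{md}y^{\gamma/(\gamma-1)}\}$, which has the power of $x$ known from the asymptotic theory.
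\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

The idea is to replace the offspring distribution by the extremal one, one individual at a time, as in Lindeberg's proof of the central limit theorem. A replacement increases the probability of reaching the level $x$ if this probability is a convex function of the number of children. This is the case while reaching $x$ is unlikely, but not once it has become likely. The gain and the loss are both proportional to a single parameter $\delta$, the relative variance deficit of the offspring distribution. When $K$ is large, the process collects enough gain in the convex region to pay for the later loss. We express this by constructing a supermartingale.

Throughout, $C$ and $c$ are positive universal constants that may change from line to line. We write $\Delta g(y)=g(y+1)-g(y)$ and $\Delta_dg(y)=g(y+d)-g(y)$. Set $p=m/d$ and $q=1-p$, let $T_r$ have law $\Bin(r,p)$, and define
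\[
X=\frac{Z_1}d,\qquad \delta=\frac{\E[X(1-X)]}{pq}\in[0,1].
\]
Thus $\E X=p$ and $\Var X=(1-\delta)pq$.

Fix a finite $n\ge1$ and $x\ge K\frac{md}{m-1}$ such that $xm^n$ is a multiple of $d$. For $0\le k\le n$ and $z\ge0$, let $U_k(z)$ be the probability that $z$ individuals of generation $k$ have at least $xm^n$ descendants in generation $n$ under the extremal distribution. Put $U_k(z)=0$ for $z<0$. For $1\le k\le n-1$, $r\ge0$ and $y\in\Z$, define
\[
V_{k,r}(y)=\E U_k(y+dT_r).
\]
This corresponds to the situation where $y$ individuals of generation $k$ have been born and $r$ individuals of generation $k-1$ have yet to reproduce. We have
\[
V_{k,0}=U_k,\qquad V_{k,r+1}(y)=qV_{k,r}(y)+pV_{k,r}(y+d),\qquad V_{k,z}(0)=U_{k-1}(z).
\]
We call $(k,r,y)$ \emph{admissible} if $1\le k\le n-1$, $r\geq 0$, $y\ge0$ and $y+(r+1)d\le d^k$.

The first lemma deals with the last generation. It is an auxiliary comparison of the type studied in \cite{Bentkus}, which we prove in the form we need.

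\begin{lemma}\label{lem:last}
There are universal constants $C_0$, $j_0\ge1$ and $v_1\in(0,1/50]$ such that the following holds. Let $z\ge0$ and $j\ge j_0$ be integers, let $X_1,\ldots,X_z$ be independent copies of $X$, and let $b=\p(T_z\ge j)$. Then $\p(X_1+\cdots+X_z\ge j)$ is at most $b+C_0\delta$, and it is at most $b$ if $b\le v_1$.
\end{lemma}

From these constants we define three more,
\[
A=4\Big(1+\frac4{v_1}\Big),\qquad L=\frac4{v_1}\max(A,C_0),\qquad v_0=\frac{v_1}2e^{-4L}.
\]
Let $\psi$ be the continuous function on $[0,1]$, of class $C^1$ on $[0,1)$, with $\psi(0)=\psi'(0)=0$ and
\[
\psi''(v)=\frac1{4v}\1_{\{v_0<v<v_1/2\}}-\frac A{1-v}\1_{\{v>v_1\}} .
\]
It vanishes on $[0,v_0]$, is convex and nondecreasing on $[0,v_1]$, and is concave on $[v_1/2,1]$. Its derivative is at most $L$, and equals $L$ on $[v_1/2,v_1]$. Hence, for $v\ge v_1$,
\begin{equation}\label{eq:psi}
\psi(v)\ge\frac{Lv_1}2-A\int_{v_1}^v\frac{v-w}{1-w}\,dw\ge\frac{Lv_1}4=\max(A,C_0).
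\end{equation}
For $\mu\ge0$ we set
\[
F_\mu(v)=\min\{1,v+\mu\psi(v)\}.
\]
Then $F_\mu(v)\ge v$, with equality for $v\le v_0$, and $F_\mu(v)$ is nondecreasing in $\mu$. It is also nondecreasing in $v$, because on $[v_1/2,1]$ it is concave and attains its maximum at $1$. Consequently $F_\mu$ is $(1+\mu L)$-Lipschitz.

The second lemma compares $V_{k,r}$ with its chords, and the third turns this comparison into a supermartingale inequality.

\begin{lemma}\label{lem:shape}
If $K$ is a large enough universal constant, there are numbers $e_{k,r}\ge0$ with $pq\sum_{k,r}e_{k,r}\le1$ such that the following holds. For admissible $(k,r,y)$, write $a=V_{k,r}(y)<1$ and $D=\Delta_dV_{k,r}(y)$. Then $0\le D\le v_0/2$, and for $u\in\{0,\frac1d,\ldots,1\}$,
\[
V_{k,r}(y+du)\le a+Du+u(1-u)\times
\begin{cases}
0&\text{if }a<v_0/2,\\
-D^2/(4a)&\text{if }v_0/2\le a\le v_1,\\
D^2/(1-a)+e_{k,r}&\text{if }a>v_1.
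\end{cases}
\]
Moreover $U_0(1)\le v_0$, and $U_k(z)\ge1/3$ whenever $k<n$ and $xm^k\le z\le d^k$.
\end{lemma}

\begin{lemma}\label{lem:step}
For $K$ as in Lemma~\ref{lem:shape}, $(k,r,y)$ admissible and $\mu\in[\delta,2\delta]$,
\[
\E F_\mu\big(V_{k,r}(y+Z_1)\big)\le F_{\mu+\delta pq\,e_{k,r}}\big(V_{k,r+1}(y)\big).
\]
\end{lemma}

Let us deduce the theorem from these lemmas, taking also $K\ge j_0$. For $0\le k<n$ set
\[
\mu_k=\delta\Big(1+pq\sum_{k<l<n}\ \sum_{r\ge0}e_{l,r}\Big)\in[\delta,2\delta].
\]
Let $1\le k<n$ and $z\le d^{k-1}$, and let $\xi_1,\ldots,\xi_z$ be independent copies of $Z_1$. We integrate out $\xi_z,\xi_{z-1},\ldots,\xi_1$ in turn, applying Lemma~\ref{lem:step} with $r=0,1,\ldots,z-1$ and $y=\xi_1+\cdots+\xi_{z-r-1}$. This gives
\[
\E F_{\mu_k}\big(U_k(\xi_1+\cdots+\xi_z)\big)\le F_{\mu_{k-1}}\big(U_{k-1}(z)\big).
\]
So $N_k=F_{\mu_k}(U_k(Z_k))$, $0\le k<n$, is a nonnegative supermartingale. As $U_0(1)\le v_0$, it starts from $N_0=U_0(1)=\p(W_n^*\ge x)$.

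Lemma~\ref{lem:last} with $j=xm^n/d\ge K$, together with \eqref{eq:psi}, shows that $\p(W_n\ge x\mid Z_{n-1})\le N_{n-1}$. Taking expectations proves \eqref{eq:main} for finite $n\geq1$, and the case $n=0$ is trivial. Furthermore, $W_k\ge x$ implies $N_k\ge1/3$. The maximal inequality for nonnegative supermartingales thus gives
\[
\p\Big(\max_{k<n}W_k\ge x\Big)\le3\p(W_n^*\ge x).
\]
Now take any real numbers $x>x'\ge K\frac{md}{m-1}$, and apply both inequalities at the levels $x_n=dm^{-n}\lceil x'm^n/d\rceil$, which tend to $x'$. By almost sure convergence and Fatou's lemma,
\[
\p(W_\infty\ge x)\le\p(W_\infty^*\ge x'),\qquad \p\Big(\sup_kW_k\ge x\Big)\le3\p(W_\infty^*\ge x').
\]
Letting $x'\uparrow x$, and replacing $K$ by $K+1$, we obtain Theorem~\ref{thm:main}.

\begin{proof}[Proof of Lemma~\ref{lem:last}]
We begin with a perturbation estimate. Let $Y$ take values in $[0,1]$, and let $\Sigma_l$ be the sum of $l$ independent copies of $Y$. Let $s\in(0,1)$, let $T'$ have law $\Bin(z,s)$, and set
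\[
\nu=s(1-s),\qquad \alpha_1=|\E Y-s|,\qquad \alpha_2=\E[Y(1-Y)].
\]
Write $\|\cdot\|$ for the norm of $\ell^1(\Z)$. We claim that every bounded function $g$ which is affine on each interval $[i,i+1]$, $i\in\Z$, satisfies
\begin{equation}\label{eq:perturb}
|\E g(\Sigma_z)-\E g(T')|\le\frac C\nu\big(\alpha_1\|g\|+\alpha_2\|\Delta g\|\big),
\end{equation}
with the convention $0\cdot\infty=0$.

The left-hand side is at most $\|\Delta g\|\le2\|g\|$, so we may assume $\alpha_1+\alpha_2\le\nu/2$. Then $\Var Y\ge\nu-\alpha_1-\alpha_2\ge\nu/2$, and the Berry--Esseen theorem gives $\p(\lfloor\Sigma_l\rfloor=i)\le C(1+l\nu)^{-1/2}$ for all $i$. Let $g_r(y)=\E g(y+\Bin(r,s))$, which is again affine between integers. The binomial weights are unimodal and bounded by $C(1+r\nu)^{-1/2}$, so
\[
\|\Delta g_r\|\le\frac{C\|g\|}{\sqrt{1+r\nu}},\qquad \|\Delta^2g_r\|\le\frac{C\|\Delta g\|}{\sqrt{1+r\nu}}.
\]
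If $\lfloor y\rfloor=i$, the function $u\mapsto g_r(y+u)$ differs from its chord on $[0,1]$ by at most $|\Delta^2g_r(i)|\,u(1-u)$. Hence
\[
|\E g_r(y+Y)-g_{r+1}(y)|\le\alpha_1\big(|\Delta g_r(i)|+|\Delta g_r(i+1)|\big)+\alpha_2|\Delta^2g_r(i)|.
\]
We substitute $y=\Sigma_{z-1-r}$, take expectations and sum over $0\le r<z$. This proves \eqref{eq:perturb}, since
\[
\sum_{r=0}^{z-1}\frac1{\sqrt{(1+r\nu)(1+(z-1-r)\nu)}}\le\frac1\nu\sum_{r=0}^{z-1}\frac1{\sqrt{(r+1)(z-r)}}\le\frac C\nu .
\]

The first assertion of the lemma follows from \eqref{eq:perturb} with $Y=X$, $s=p$, and $g$ the linear interpolation of $i\mapsto\1_{\{i\ge j\}}$.

The second assertion is clear if $j\ge z$, as $\p(X=1)\le p$. So let $1\le j<z$, and take $s=j/z$ and $B=\sqrt{z\nu}\ge1/\sqrt2$. Stirling's formula gives $\p(T'=j)\ge c/B$. For $0\le i<z-j$ we have
\[
\frac{\p(T'=j+i+1)}{\p(T'=j+i)}=\frac{1-i/(z-j)}{1+(i+1)/j}\ge1-\frac{i+1}{B^2}.
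\]
Since $z-j\ge B$, it follows that
\begin{equation}\label{eq:local}
\p(T'=j+i)\ge c/B,\qquad 0\le i\le B/2.
\end{equation}
If $s\le p$, then $b\ge\p(T'\ge j)\ge c$, and we exclude this case by choosing $v_1$ small. If $s>p$, we use exponential tilting. Define $\lambda>0$ by $s=pe^\lambda/(q+pe^\lambda)$, and set
\[
\Lambda=\E e^{\lambda X},\qquad \Lambda_*=q+pe^\lambda=(1+\eta)\Lambda ,
\]
where $\eta\ge0$ by convexity. Let $Y$ have the law of $X$ weighted by $e^{\lambda X}/\Lambda$. Let $g$ be the linear interpolation of $i\mapsto e^{-\lambda(i-j)}\1_{\{i\ge j\}}$, and put $\Gamma=\E g(T')$. By convexity of the exponential, and by \eqref{eq:local},
\begin{gather}
\p(X_1+\cdots+X_z\ge j)\le\Lambda^ze^{-\lambda j}\E g(\Sigma_z),\qquad b=\Lambda_*^ze^{-\lambda j}\,\Gamma,\label{eq:tilt}\\
\Gamma\ge\frac cB\,\frac{1-e^{-\lambda B/2}}{1-e^{-\lambda}}.\label{eq:Gamma}
\end{gather}

We next bound $\alpha_1$ and $\alpha_2$ in terms of $\eta$. For $u\in[0,1]$ and $l\ge2$ we have $u-u^l\ge\frac l2(1-u)u^{l-1}$. Expanding in powers of $\lambda$, we deduce
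\[
1-u+ue^\lambda-e^{\lambda u}\ge\frac\lambda2(1-u)(e^{\lambda u}-1).
\]
Thus $\omega:=\Lambda^{-1}\E[(1-X)(e^{\lambda X}-1)]$ is at most $2\eta/\lambda$. The identity $(1-s)\Lambda_*=q$ gives $s-\E Y=(1-s)\eta+\omega$, and the inequality $u(1-e^{-\lambda})\le1-e^{-\lambda u}$ gives $(1-e^{-\lambda})\alpha_2\le\omega$. Also $\|g\|=(1-e^{-\lambda})^{-1}$ and $\|\Delta g\|=2$. When $\lambda B\ge2$, it therefore follows from \eqref{eq:perturb} and \eqref{eq:Gamma} that
\[
\E g(\Sigma_z)\le\Gamma\left(1+Cz\eta\Big(\frac{1-s}B+\frac1{\lambda B}\Big)\right).
\]
Note that $(1-s)/B\le j^{-1/2}$. So there are universal constants $j_0$ and $R\geq 2$ such that $\E g(\Sigma_z)\le\Gamma(1+z\eta)\le\Gamma(1+\eta)^z$ whenever $j\ge j_0$ and $\lambda B\ge R$. By \eqref{eq:tilt}, this is the desired inequality.

Finally, suppose $\lambda B<R$. Then $\lambda\le\sqrt2R$, and $\Gamma\ge c$ by \eqref{eq:Gamma}. Hence
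\[
b=\frac{\Gamma}{\E e^{-\lambda(T'-j)}}\ge\Gamma\exp\left\{-\tfrac12\lambda^2B^2e^\lambda\right\}\ge c,
\]
and this case too is excluded by choosing $v_1$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
We have $D\ge0$ by monotonicity, and $a<1$ because all individuals of generation $k$ may be childless. Below, $o(1)$ denotes a quantity that tends to $0$ as $K\to\infty$, uniformly in all other parameters. Recall that $v_0$ and $v_1$ do not depend on $K$.

\medskip\noindent\emph{Step 1: log-concavity.}
Call a nonnegative sequence $g$ log-concave if its support is an interval and $g(i)^2\ge g(i-1)g(i+1)$ for all $i$. This property is preserved by convolution and by taking tail sums (see for instance \cite[Lemma 4.1]{Bentkus}), and by restriction to an arithmetic progression.

We show by downward induction that $\Delta U_k$ is log-concave. This is clear for $k=n$. If it holds for $k+1$, put $\phi(i)=U_{k+1}(di)$. Then $\Delta\phi(i)=\sum_{l=0}^{d-1}\Delta U_{k+1}(di+l)$ is log-concave. From $U_k(z)=\E\phi(T_z)$ we get
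\begin{equation}\label{eq:diff}
\Delta^lU_k(z)=p^l\E\Delta^l\phi(T_z),\qquad z\ge0,\quad l\ge1 .
\end{equation}
For fixed $z\geq0$, the sequence $\chi_l=\E\Delta\phi(T_z+l)$ is a convolution of log-concave sequences. Expanding \eqref{eq:diff} at $z+1$ and $z+2$ gives
\[
\Delta U_k(z+1)^2-\Delta U_k(z)\,\Delta U_k(z+2)=p^4(\chi_1^2-\chi_0\chi_2)\ge0 .
\]
As the support of $\Delta U_k$ is a half-line, the induction is complete. (This last step is a special case of Walkup's theorem on binomial convolutions \cite{Walkup}.)

Consequently, for every $y$, the sequences $l\mapsto\Delta_dV_{k,r}(y+ld)$ and $l\mapsto1-V_{k,r}(y+ld)$ are log-concave. This argument says nothing about $\Delta V_{k,r}$ itself, which is why Step 4 will be needed.

\medskip\noindent\emph{Step 2: moments and early generations.}
Let $\sigma_l^2$ and $\kappa_l$ be the variance and the third central moment of $W_l^*$. Then $\sigma_1^2=q/p$ and $\kappa_1\le\sigma_1^4$, and conditioning on the first generation gives
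\[
\sigma_{l+1}^2=\frac{\sigma_l^2}m+\sigma_1^2,\qquad \kappa_{l+1}=\frac{\kappa_l}{m^2}+\frac{3\sigma_1^2\sigma_l^2}m+\kappa_1 .
\]
By induction, and using $W_l^*\ge0$ for the last bound, we have for $l\ge1$
\begin{equation}\label{eq:moments}
\frac qp\le\sigma_l^2\le\frac m{m-1}\,\frac qp,\qquad \kappa_l\le\frac32\sigma_l^4,\qquad \E|W_l^*-1|^3\le\frac32\sigma_l^4+2\sigma_l^2 .
\end{equation}
Fix $k<n$ and write $t=xm^k$ and $\sigma=\sigma_{n-k}$. Then
\begin{equation}\label{eq:small}
\sigma^2+d\le\frac{md}{m-1}\le\frac tK ,
\end{equation}
and $U_k(z)$ is the probability that a sum of $z$ independent copies of $W^*_{n-k}$ is at least $t$. Chebyshev's inequality gives $U_k(\lfloor3t/4\rfloor)\le12/K$ and $U_k(\lceil2t\rceil)\ge1-2/K$. In particular $U_0(1)\le v_0$ for large $K$.

It also follows that $\Delta U_k$ is nondecreasing on $[0,t/2]$. Otherwise it would be nonincreasing on $[t/2,\infty)$ by Step 1, and we would get $U_k(\lceil2t\rceil)\le CU_k(\lfloor3t/4\rfloor)\le C/K$.

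Let $k_0$ be the least integer with $d^{k_0}>xm^{k_0}/2$. If $(k,r,y)$ is admissible and $k<k_0$, the values of $V_{k,r}$ on $[y,y+d]$ involve only those of $U_k$ on $[0,t/2]$. So $V_{k,r}$ is convex and smaller than $v_0/2$ on $[y,y+d]$. The lemma then holds for these $k$ with $e_{k,r}=0$, the condition $xm^k\le z\le d^k$ being void.

\medskip\noindent\emph{Step 3: Gaussian approximation.}
From now on $k_0\le k<n$ and $V=V_{k,r}$, and we no longer assume admissibility. We first check that $qm^{k_0-2}\ge1/4$. Since $p^{-k_0}>x/2\ge K/(2p)$, we have $k_0\ge2$ and $(k_0-1)q/p\ge(k_0-1)\log(1/p)\ge1$. If $q\ge1/4$ the claim is clear. If $q<1/4$, then $m>3/2$ and
\[
qm^{k_0-2}\ge\frac34\,\frac{(3/2)^{k_0-2}}{k_0-1}\ge\frac14 .
\]
Therefore
\begin{equation}\label{eq:h}
h=h_k:=\frac{qt}{md}\ge\frac{Kqm^k}{m-1}\ge\frac K4\,\frac{m^{k-k_0+2}}{m-1}.
\end{equation}
Define $S>0$ and $\zeta=\zeta(y)$ by
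\[
S^2=t\sigma^2+d^2rpq,\qquad \zeta=\frac{y+rm-t}S .
\]
By \eqref{eq:moments},
\begin{equation}\label{eq:S}
d^2h\le t\sigma^2\le S^2\le\frac m{m-1}\,d^2(h+rpq).
\end{equation}
Both $\sigma/\sqrt t$ and $d/(\sigma\sqrt t)$ are $o(1)$, by \eqref{eq:small}, \eqref{eq:h} and \eqref{eq:S}. Let $\Phi$ be the standard normal distribution function. The Berry--Esseen theorem and \eqref{eq:moments} give $U_k(z)=\Phi((z-t)/(\sigma\sqrt t))+o(1)$ when the argument of $\Phi$ is bounded, and hence for all $z\in\Z$ by monotonicity. In particular $U_k(z)\ge1/3$ for $z\ge t$. The summands of $dT_r$ are bounded by $d=o(1)S$, so Lindeberg's central limit theorem gives
\begin{equation}\label{eq:clt}
V(y)=\Phi(\zeta)+o(1),\qquad y\in\Z .
\end{equation}
In particular $\Delta_dV\le v_0/2$ everywhere.

Log-concavity allows us to differentiate \eqref{eq:clt} twice. We use the following fact \cite[Theorems 10.8 and 24.5]{Rock}: if convex functions converge on a dense subset of an open interval to a differentiable function, then they and their one-sided derivatives converge locally uniformly.

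Take any sequence of parameters with $K\to\infty$, and any residue classes modulo $d$. Interpolate $V$ linearly along the class, as a function of $\zeta$. By Step 1, this function is convex up to some point and concave after it. By \eqref{eq:clt}, that point tends to $0$. The slopes thus converge to $\Phi'$ away from $0$. Their logarithms, interpolated linearly, are concave, so they converge to $\log\Phi'$ locally uniformly on $\mathbb R$, together with their own slopes. We conclude that, for $\zeta$ in any fixed compact set,
\begin{equation}\label{eq:derivs}
\frac Sd\,\Delta_dV(y)=\Phi'(\zeta)+o(1),\qquad \frac{S^2}{d^2}\,\Delta_d^2V(y)=-\zeta\Phi'(\zeta)+o(1).
\end{equation}
The location of the inflection point also shows that, for large $K$,
\begin{equation}\label{eq:concave}
\Delta_d^2V(y)\le0\qquad\text{whenever }V(y)>3/4 .
\end{equation}

\medskip\noindent\emph{Step 4: from differences of step $d$ to differences of step $1$.}
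Set $\varepsilon=(h+rpq)^{-2}$. We claim that there is a universal constant $C_1$ such that, if $y\ge0$, $V(y)\ge v_0/2$ and $y\le i<y+d$, then
\begin{equation}\label{eq:interp}
\Big|d^2\Delta^2V(i)-(2-\tau)\Delta_d^2V(y)+(1-\tau)\Delta_d^2V(y+d)\Big|\le C_1\varepsilon,
\end{equation}
where $\tau=(i+1-y)/d\in(0,1]$.

For any nondecreasing $\phi:\Z\to[0,1]$ and $1\le l\le8$, we have
\begin{equation}\label{eq:smooth}
|\E\Delta^l\phi(T_z)|\le C(1+zpq)^{-l/2}.
\end{equation}
Indeed, summation by parts bounds the left-hand side by the supremum norm of the $(l-1)$-th difference of the weights of $T_z$. By Fourier inversion, this norm is at most $\int_{-\pi}^\pi|\theta|^{l-1}e^{-2zpq\theta^2/\pi^2}d\theta$.

Let $M=y+rm$ and $H=qM/(md)$. We have $M\ge t/2$. Otherwise \eqref{eq:small} would give $S^2\le t(\sigma^2+d)\le t^2/K$ and $\zeta\le-\sqrt K/2$, which contradicts \eqref{eq:clt} and $V(y)\ge v_0/2$. So $H\ge h/2\ge2m$ by \eqref{eq:h}. As $mH\ge rpq$, we obtain $H^2\ge(h+rpq)/2$.

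Chernoff's bound gives $\p(y+dT_r<M/2)\le e^{-M/(8d)}\le e^{-mH/8}$. Combining this with \eqref{eq:diff} and \eqref{eq:smooth}, we find for $1\le l\le8$
\begin{align*}
d^l|\Delta^lV(y)|&\le Cm^l\E\big[(1+pq(y+dT_r))^{-l/2}\big]\\
&\le CH^{-l/2}+Cm^le^{-mH/8}\le CH^{-l/2}.
\end{align*}
The same bound holds at every integer larger than $y$. The case $l=4$ gives $|\Delta_d^4V|\le Ch^{-2}$ on $[y,\infty)$. On the other hand, \eqref{eq:smooth} applied to $\phi(i)=U_k(y'+di)$ gives $|\Delta_d^4V(y')|\le C(1+rpq)^{-2}$ for all $y'$. Together with the case $l=8$, this shows that
\[
|\Delta_d^4V|+d^8|\Delta^8V|\le C\varepsilon\qquad\text{on }[y,\infty).
\]

Let $P$ be the polynomial of degree at most $7$ that agrees with $V$ at $y,y+1,\ldots,y+7$. Summing the bound on $\Delta^8(V-P)=\Delta^8V$ repeatedly, we get $|V-P|+d^2|\Delta^2(V-P)|\le C\varepsilon$ at the integers of $[y,y+7d]$. So it suffices to prove \eqref{eq:interp} for $P$, and we know that $|\Delta_d^4P(y+ld)|\le C\varepsilon$ for $l=0,1,2,3$. These four differences determine the coefficients of degrees $4$ to $7$ of $u\mapsto P(y+du)$, through a fixed linear map. The corresponding terms therefore contribute at most $C\varepsilon$ to \eqref{eq:interp}. For a cubic polynomial the left-hand side of \eqref{eq:interp} vanishes. This proves the claim.

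We set $e_{k,r}=C_1(h_k+rpq)^{-2}$. By \eqref{eq:h}, for large $K$,
\[
pq\sum_{k,r}e_{k,r}\le\sum_{k\ge k_0}\frac{2C_1}{h_k}\le\frac{8C_1}K\le1 .
\]

\medskip\noindent\emph{Step 5: conclusion.}
Let $y\ge0$, $a=V(y)$ and $D=\Delta_dV(y)$. If $d^2\Delta^2V(i)\ge-2\rho$ for some real $\rho$ and all $y\le i<y+d$, then $V(y+du)\le a+Du+\rho u(1-u)$. It remains to bound $\Delta^2V(i)$ from below for these $i$.

Suppose first $v_0/2\le a\le3/4$, so that $\zeta$ lies in a fixed compact set. By \eqref{eq:h} and \eqref{eq:S}, $\varepsilon S^2/d^2\le4/K$. Hence \eqref{eq:derivs} and \eqref{eq:interp} give $D>0$ and
\[
d^2\Delta^2V(i)=D^2\Big(-\frac\zeta{\Phi'(\zeta)}+o(1)\Big).
\]
If $a\le v_1$, then $\zeta\le-2$, because $v_1\le1/50<\Phi(-2)$. The classical bound $\Phi(\zeta)\ge\frac{|\zeta|}{1+\zeta^2}\Phi'(\zeta)$ then yields $d^2\Delta^2V(i)\ge D^2/(2a)>0$. If $v_1<a\le3/4$, the bound $\zeta(1-\Phi(\zeta))\le\Phi'(\zeta)$ yields $d^2\Delta^2V(i)\ge-2D^2/(1-a)$.

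Suppose next $a>3/4$. The log-concavity of $l\mapsto1-V(y+ld)$ means that $\Delta_d^2V(y)\ge-D^2/(1-a)$, and \eqref{eq:concave} gives $\Delta_d^2V(y+d)\le0$. By \eqref{eq:interp}, we have $d^2\Delta^2V(i)\ge-2D^2/(1-a)-e_{k,r}$.

Suppose finally $a<v_0/2$. As $V$ tends to $1$ and $\Delta_dV\le v_0/2$, there is $l\ge1$ with $v_0/2\le V(y+ld)\le v_0$. By the first case, $\Delta^2V(i+ld)>0$. We transfer this sign to $i$ by the variation diminishing argument of \cite{Karlin}. Write
\[
\Delta^2V(i+ld)=\sum_j\p(T_r=j-l)\,\Delta^2U_k(i+jd)=I_l^+-I_l^-,
\]
where $I_l^+$ and $-I_l^-$ are the sums of the positive and of the negative terms. By Step 1, the positive values of $\Delta^2U_k$ all precede the negative ones. Since the binomial weights are log-concave, it follows term by term that $I_l^+I_0^-\le I_0^+I_l^-$. So $I_l^+>I_l^-$ is incompatible with $I_0^+<I_0^-$, and $\Delta^2V(i)\ge0$.
\end{proof}

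\begin{proof}[Proof of Lemma~\ref{lem:step}]
We keep the notation $a$, $D$ of Lemma~\ref{lem:shape}. Write $Y=V_{k,r}(y+dX)\in[a,a+D]$, $w=V_{k,r+1}(y)=a+pD$, and $G(v)=v+\mu\psi(v)$, so that $F_\mu=\min(1,G)$.

If $a<v_0/2$ or $v_1/2<a\le v_1$, then $Y\le a+DX$, and $F_\mu$ is concave and nondecreasing on $[a,a+D]$. Jensen's inequality gives $\E F_\mu(Y)\le F_\mu(w)$.

If $v_0/2\le a\le v_1/2$, then $a+D\le v_1$. On $[a,a+D]$ we thus have $G'\ge1$ and $G''\le\delta/(2a)$. By Lemma~\ref{lem:shape} and Taylor's formula at $w$,
\[
\E G(Y)\le\E G(a+DX)-\frac{D^2}{4a}\delta pq\le G(w)+\frac\delta{4a}D^2\Var X-\frac{D^2}{4a}\delta pq\le G(w).
\]
Again $\E F_\mu(Y)\le F_\mu(w)$.

If $a>v_1$, we may assume $G(w)<1$, since otherwise the right-hand side in the lemma equals $1$. Then $\mu Lv_1/4<1$ by \eqref{eq:psi}. It follows that $\delta\le\mu\le1/A\le1/2$, and that the Lipschitz constant of $F_\mu$ is at most $1+4/v_1=A/4$. Moreover $G''\le-\delta A/(1-a)$ on $[a,a+D]$, and $\Var X\ge pq/2$. Therefore
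\begin{align*}
\E F_\mu(Y)&\le\E G(a+DX)+\frac A4\delta pq\Big(\frac{D^2}{1-a}+e_{k,r}\Big)\\
&\le G(w)+\frac A4\delta pq\,e_{k,r}\ \le\ w+(\mu+\delta pq\,e_{k,r})\psi(w),
\end{align*}
where the last inequality uses \eqref{eq:psi}. As $\E F_\mu(Y)\le1$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:explicit}}\label{sec:explicit}

We compare the generating function $f$ of $Z_1$ with a fractional linear function, a classical device (see Agresti \cite{Agresti}). Put $\beta=(d-1)/2$. By convexity and the bound $\binom dl\le d\beta^{l-1}$,
\[
f(1+u)-1\le p\big((1+u)^d-1\big)\le\frac{mu}{1-\beta u},\qquad 0<u<1/\beta .
\]
Hence $1/(f(1+u)-1)\ge(1/u-\beta)/m$ for all $u>0$. We take $\theta=\frac{2(m-1)}{md}$ and iterate $n$ times, starting from $u=e^{\theta/m^n}-1$. This gives
\[
\frac1{\E e^{\theta W_n}-1}\ge\frac1{m^n(e^{\theta/m^n}-1)}-\frac\beta{m-1}\ \xrightarrow[n\to\infty]{}\ \frac{md-d+1}{2(m-1)}>\frac d2 .
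\]
As $\E e^{\theta W_n}$ is nondecreasing in $n$, it is at most $1+2/d$ for every $n$. Since $f(s)\le s^d$ for $s\ge1$, a further $k$ iterations give $\E e^{m^k\theta W_{n+k}}\le(1+2/d)^{d^k}$. Doob's maximal inequality now yields \eqref{eq:explicit}.

For optimality, suppose that \eqref{eq:FJ} holds with universal constants $c_1$ and $c_2>2$. Fix $c'\in(2,c_2)$ and $d$, let $\theta=\frac{c'(m-1)}{md}$, and set $u_i=\E\exp(\theta m^{-i}W_\infty^*)-1$. Integrating \eqref{eq:FJ} gives $u_0\le Q:=c_1c'/(c_2-c')$, and $Q$ does not depend on $m$. By the branching property,
\[
u_{i-1}=p\big((1+u_i)^d-1\big)\ge mu_i(1+\beta u_i).
\]
In particular $u_{i-1}-u_i\ge\beta u_i^2$, whence $i\beta u_i^2\le Q$. The same inequality reads
\[
\frac1{u_{i-1}}\le\frac1m\Big(\frac1{u_i}-\frac\beta{1+\beta u_i}\Big).
\]
Iterating it, and using $m^iu_i\ge\theta$ and $u_0>0$, we find
\[
\sum_{i\ge1}\frac{(m-1)m^{-i}\,\beta}{1+\sqrt{Q\beta/i}}\le\frac{m-1}\theta=\frac{md}{c'} .
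\]
As $m\downarrow1$ the left-hand side tends to $\beta$, so $c'(d-1)\le2d$. This is false for large $d$, and Theorem~\ref{thm:explicit} is proved.

\begin{proof}[Proof of Remark~\ref{rem:threshold}]
The function $\rho\mapsto(1-\rho)^d(1+\beta\rho)$ is convex on $[0,1]$. Comparing it with its tangent at $0$ gives $1-(1-\rho)^d\le d\rho/(1+\beta\rho)$. The survival probability $\rho$ of $Z^*$ solves $\rho=p(1-(1-\rho)^d)$, and so
\[
\p(W_\infty^*>0)\le\rho\le\frac{2(m-1)}{d-1}.
\]
Let $d\ge37m$, and consider the offspring distribution with mean $m$ on $\{0,d'\}$, where $d'=\lfloor d/37\rfloor+1>m$. Its limit satisfies $\E W_\infty=1$ and $\E W_\infty^2=M:=(d'-1)/(m-1)$. By \eqref{eq:moments} with $d'$ in place of $d$, we also have $\E W_\infty^3\le\frac32M^2$. H\"older's inequality gives
\[
\frac M2\le\E\big[W_\infty^2\1_{\{W_\infty\ge M/2\}}\big]\le\Big(\frac32M^2\Big)^{2/3}\p(W_\infty\ge M/2)^{1/3}.
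\]
Hence $\p(W_\infty\ge M/2)\ge\frac1{18M}>\frac{2(m-1)}{d-1}$. It remains to note that $M/2\ge\frac d{150(m-1)}$.
\end{proof}

\end{document}
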